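\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{On a Formula for a Metric Matched to the Binary Asymmetric Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real matrix that becomes symmetric when its rows are multiplied by
positive weights yields a metric which reverses the order of the
off-diagonal entries in every row. The Binary Asymmetric Channel with
positive crossover probabilities $p,q$ has such weights for every word
length, because it has them for a single bit. This gives a short proof,
by an explicit formula, of two known results: Poplawski's theorem that the
channel has a weakly matched metric, and Qureshi's theorem that for $p+q<1$
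it has a matched metric, as Firer and Walker conjectured. A perturbation
extends both to $pq=0$, where matching imposes no condition on two
transitions that both have probability zero.
\end{abstract}

\section{Introduction}
Firer and Walker \cite{fw} ask which channels have a metric $d$ on the
space of words such that
\begin{equation}\label{match}
\Pr(x|y)>\Pr(x|z)\iff d(x,y)<d(x,z)
\end{equation}
whenever the two probabilities are not both zero. Here $\Pr(x|y)$ is the
probability that $x$ is received when $y$ is sent. They construct such a
metric for the Z-channel by induction on the word length. They conjecture
that one exists for the Binary Asymmetric Channel (BAC) and check this for
lengths $2$ and $3$.

Poplawski \cite{pop} proved a weak form of the conjecture, in which the
metric may break ties between equal probabilities. He gives a condition on
cycles of words under which a relation on unordered pairs extends to a
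linear order, and he verifies it for the BAC by cutting cyclic binary
sequences into runs. Qureshi \cite{qur} proved the full conjecture, for
positive crossover probabilities with sum less than $1$. He characterizes
the channels with a matched metric through a digraph on pairs and a height
function on a colored poset, reduces cycles of pairs to cycles of words, and
checks the latter by a telescoping product. The proof below uses no cycles
and no extension of orders: the metric is written down in \eqref{formula}
and checked directly.

Section II turns a weighted symmetry into a metric. Section III fixes the
weak and the full notion of matching. Section IV finds the weights for the
BAC and proves the theorems of \cite{pop} and \cite{qur}, together with the
Z-channel theorem of \cite{fw}. No result of these papers is used. The
general criteria of \cite{pop} and \cite{qur}, which also apply to other
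channels, are bypassed and not reproved.

\section{Compatible metrics from weights}
Let $X$ be a finite set and let $f:X^2\to[0,1]$.

\begin{theorem}\label{weights}
Suppose that $w:X\to(0,1]$ satisfies
\begin{equation}\label{balance}
w(x)f(x,y)=w(y)f(y,x)\qquad\text{for all } x,y\in X.
\end{equation}
Put $d(x,x)=0$ and $d(x,y)=2-w(x)f(x,y)$ for $x\neq y$. Then $d$ is a
metric, and for all $x$ and all $y,z\neq x$,
\[
f(x,y)>f(x,z)\iff d(x,y)<d(x,z).
\]
\end{theorem}

\begin{IEEEproof}
By \eqref{balance}, $d$ is symmetric. Distances between distinct points lie
in $[1,2]$, so they are positive and none exceeds the sum of two others.
Hence $d$ is a metric. For $y,z\neq x$ we have
\[
d(x,z)-d(x,y)=w(x)\bigl(f(x,y)-f(x,z)\bigr),
\]
and $w(x)>0$.
\end{IEEEproof}

\begin{remark}
Forcing the triangle inequality by confining distances to a short interval
is the device of \cite[Lemma 3.2]{fw}. The form used here is that of
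\cite[Proposition 1]{qur}; see also \cite[Example 2]{df}. The case $w=1$,
that of a symmetric channel, is noted in \cite[Section 2]{fw}. For a
transition matrix $f$, condition \eqref{balance} is the classical detailed
balance equation of a reversible Markov chain whose stationary distribution
is proportional to $1/w$ \cite[Chapter 1]{kelly}.
\end{remark}

\section{Information-theoretic setting}
Now let $X$ be the space of words of a channel and take $f(x,y)=\Pr(x|y)$.

\begin{definition}
A metric $d$ on $X$ is \emph{weakly matched} to the channel if the
implication $\Rightarrow$ in \eqref{match} holds for all $x$ and all
$y,z\neq x$. It is \emph{matched} if \eqref{match} holds for all $x,y,z$
such that $\Pr(x|y)$ and $\Pr(x|z)$ are not both zero.
\end{definition}

For a weakly matched metric, a word that is less likely than another is also
farther away. So for every code $C\subseteq X$ and every $x\in X$,
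\[
\argmin_{y\in C\setminus\{x\}}d(x,y)\subseteq
\argmax_{y\in C\setminus\{x\}}\Pr(x|y),
\]
which is the requirement of \cite[Definition 1]{pop}. The second notion is
condition (2) of \cite{fw}. It makes nearest neighbor and maximum likelihood
decoding agree, ties included, for every code and every word that can be
received when that code is used.

The proviso about zeros cannot be dropped. Take the Z-channel on words of
length $2$, with $\Pr(1|0)=0$ and $\Pr(0|1)=q\in(0,1)$. We have
\begin{align*}
\Pr(01|11)&=q(1-q)>0=\Pr(01|00),\\
\Pr(00|01)&=q>q^2=\Pr(00|11).
\end{align*}
These force $d(01,11)<d(00,01)<d(00,11)$, although
$\Pr(11|01)=\Pr(11|00)=0$.

\section{The Binary Asymmetric Channel has a matched metric}
Let $X=\{0,1\}^n$, and let $|x|$ be the number of ones in $x$. The BAC with
parameters $(p,q)$ is given by
\begin{gather*}
\Pr(1|0)=p,\qquad \Pr(0|0)=1-p,\\
\Pr(0|1)=q,\qquad \Pr(1|1)=1-q,
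\end{gather*}
and $\Pr(x|y)=\prod_{i=1}^n\Pr(x_i|y_i)$.

\begin{theorem}\label{bac}
Let $n\geq1$ and $p,q\in[0,1]$.
\begin{enumerate}
\item[(a)] The BAC has a weakly matched metric.
\item[(b)] If $p+q<1$, the BAC has a matched metric.
\end{enumerate}
When $pq>0$, in both parts one can take $d(x,x)=0$ and
\begin{equation}\label{formula}
d(x,y)=2-p^{\,n-|x|}q^{|x|}\Pr(x|y)\qquad(x\neq y).
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Case $pq>0$.} Put $w(0)=p$ and $w(1)=q$. For bits $a,b$,
\[
w(a)\Pr(a|b)=w(b)\Pr(b|a),
\]
since the two sides are identical if $a=b$ and both equal $pq$ if $a\neq b$.
Multiplying over the $n$ coordinates gives \eqref{balance} with
\[
w(x)=\prod_{i=1}^n w(x_i)=p^{\,n-|x|}q^{|x|}\in(0,1].
\]
By Theorem~\ref{weights}, \eqref{formula} is a metric and \eqref{match}
holds for all $y,z\neq x$. This proves (a).

If $p+q<1$, then $\Pr(a|a)>\Pr(a|1-a)$ for both bits $a$, so
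$\Pr(x|x)>\Pr(x|y)$ for all $y\neq x$. Since also $d(x,x)<d(x,y)$, the
equivalence \eqref{match} holds when $y$ or $z$ equals $x$ as well. This
proves (b).

\emph{Case $pq=0$.} The probabilities are continuous in $(p,q)$. Choose
$(p',q')\in(0,1)^2$ so close to $(p,q)$ that each of the finitely many
strict inequalities $\Pr(x|y)>\Pr(x|z)$ valid at $(p,q)$ remains valid at
$(p',q')$, and that $p'+q'<1$ if $p+q<1$. Let $d$ be the metric
\eqref{formula} of the channel with parameters $(p',q')$. The first case
gives (a).

For (b) it remains to see that a tie $\Pr(x|y)=\Pr(x|z)>0$ at $(p,q)$ is
also a tie at $(p',q')$. Exchanging the symbols $0$ and $1$ if necessary,
assume $p=0$. Then $y$ and $z$ have a one wherever $x$ does, and the tie
reads
\[
(1-q)^{|x|}q^{|y|-|x|}=(1-q)^{|x|}q^{|z|-|x|}>0,
\]
with $0^0=1$. As $q<1$, this forces $|y|=|z|$. So $z$ is obtained from $y$
by permuting the coordinates where $x$ is zero, and $\Pr(x|y)=\Pr(x|z)$ for
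all values of the parameters.
\end{IEEEproof}

\begin{remark}
Part (a) is Theorem 2 of \cite{pop}. Part (b) contains Theorem 2 of
\cite{qur}, where $pq>0$ and no probability vanishes, and Theorem 3.1 of
\cite{fw}, where $p=0$. The hypothesis $p+q<1$ in (b) is necessary. If
$p+q\geq1$ and, say, $q>0$, then the words $x=0\cdots0$ and $z=1\cdots1$
satisfy $\Pr(x|x)=(1-p)^n\leq q^n=\Pr(x|z)$, whereas $d(x,x)<d(x,z)$.
\end{remark}

\begin{remark}
The closest earlier argument is that of \cite{qur}. Its equation (4)
expresses the ratio $\Pr(x|y)/\Pr(x|z)$ through the numbers of zeros and of
ones that $x$ shares with $y$ and with $z$. The symmetry used above is
implicit in that equation, which serves there to verify a cycle criterion.
Indeed, both \cite{pop} and \cite{qur} establish
\[
\prod_i\Pr\bigl(x^{(i)}\big|x^{(i-1)}\bigr)
=\prod_i\Pr\bigl(x^{(i)}\big|x^{(i+1)}\bigr)
\]
for cyclic sequences of words $x^{(i)}$. This is Kolmogorov's criterion for
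reversibility \cite[Chapter 1]{kelly}, and it follows on multiplying
\eqref{balance} around the cycle. The step taken here is to use the weights
themselves to define the metric. Perturbing the channel is suggested, as a
way of comparing the two notions of matching, in \cite[Section III]{pop}.
\end{remark}

\begin{thebibliography}{9}
\bibitem{fw}
M.~Firer and J.~L. Walker, ``Matched metrics and channels,'' \emph{IEEE
Trans. Inf. Theory}, vol.~62, no.~3, 2016. Numbering as in arXiv:1506.03782.

\bibitem{pop}
A.~Poplawski, ``On matched metric and channel problem,'' arXiv:1606.02763,
2016.

\bibitem{qur}
C.~M. Qureshi, ``Matched metrics to the binary asymmetric channels,''
arXiv:1606.09494.

\bibitem{df}
R.~G.~L. D'Oliveira and M.~Firer, ``Channel metrization,'' arXiv:1510.03104.

\bibitem{kelly}
F.~P. Kelly, \emph{Reversibility and Stochastic Networks}. Chichester:
Wiley, 1979.
\end{thebibliography}

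\end{document}
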